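\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\p}{\partial}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Fisher information along the heat flow is comparable to a completely monotone function in every Euclidean dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fisher information $I(t)$ along the heat flow on $\R^d$ was conjectured to be completely monotone. This is false in every dimension, and even log-convexity fails for $d\geq2$. We prove that both statements hold up to a factor that depends only on the dimension. For every initial probability measure there is a positive measure $\nu$ such that
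\[
 \int e^{-\lambda t}\,d\nu(\lambda)\leq I(t)\leq e^{Cd}\int e^{-\lambda t}\,d\nu(\lambda)
 \qquad\text{for all }t>0,
\]
with $C$ universal. The same holds on complete $d$-dimensional manifolds of nonnegative Ricci curvature. Dense lattice packings show that the factor must be exponential in $d$. We also prove a converse. Up to constant factors, the Fisher-information profiles on $\R^d$ are exactly the completely monotone functions $F$ for which $tF(t)$ is bounded and stays away from zero as $t\to\infty$. Finally, on $\R^d$ we prove the differential inequality $II''\geq(I')^2-Cd^2I^2/t^2$. The proofs use no computer calculation.
\end{abstract}

\section{Introduction}

Let $X$ have an arbitrary law $\mu$ on $\R^d$, and let $Z$ be a standard Gaussian vector independent of $X$. For $t>0$ the vector $Y=X+\sqrt t\,Z$ has the density
\begin{equation}
 f_t=\mu*\gamma_t,\qquad \gamma_t(x)=(2\pi t)^{-d/2}e^{-|x|^2/2t},
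\end{equation}
which solves $\p_tf_t=\frac12\Delta f_t$. Its Fisher information is
\begin{equation}
 I(t)=I_\mu(t)=\int\frac{|\nabla f_t|^2}{f_t}\,dx .
\end{equation}
We ask which functions of time arise in this way.

Without the denominator $f_t$, Plancherel's theorem would make $I$ a superposition of decaying exponentials, that is, a completely monotone function. Following a question of McKean \cite{McKean}, Cheng and Geng conjectured that $I$ itself is completely monotone, and in particular log-convex \cite{ChengGeng}. Log-convexity on the line is a theorem of Ledoux, Nair, and Wang \cite{LNW}. Gu and Sellke disproved complete monotonicity on the line \cite{GuSellke}, and it fails even for log-concave measures \cite{GuSellke,ZouLC}. Zou, Fan, Gao, and Wang disproved log-convexity for every $d\geq2$ \cite{ZouHex}.

In the plane the weaker inequality $II''\geq c(I')^2$ survives. Liu and Gao proved it for $c=1/2$ \cite{LiuGao}. Abu-Ajamieh and Huo, whose paper is our starting point, showed that the best constant satisfies $0.926764\leq c_*<0.9418$ \cite{AH}. An inequality with $c<1$ does not prevent the defect from accumulating over time. For example, it is satisfied by $(1-t)_+^{1/(1-c)}$, which reaches zero in finite time.

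We prove that the accumulated defect is bounded, in every dimension. For $0<t_0<t_1$ and $0<\theta<1$,
\begin{equation}
 \boxed{I\big((1-\theta)t_0+\theta t_1\big)\leq\Gamma_d\,I(t_0)^{1-\theta}I(t_1)^\theta,}
 \label{eq:three}
\end{equation}
and there is a positive measure $\nu$ on $[0,\infty)$, depending on $\mu$, with
\begin{equation}
 \boxed{\int e^{-\lambda t}\,d\nu(\lambda)\leq I(t)\leq C_d\int e^{-\lambda t}\,d\nu(\lambda)\qquad(t>0).}
 \label{eq:CM}
\end{equation}
Here $\Gamma_d$ and $C_d$ are the smallest constants that work for all $\mu$ on $\R^d$ and all times. Theorems \ref{thm:three}, \ref{thm:CM} and \ref{thm:lattice} show that they are finite and grow exponentially:
\begin{equation}
 \boxed{\frac1{2d}\,e^{d/e^2}\leq\Gamma_d\leq C_d\leq16\,\Gamma_d\leq2^{48d+356}.}
 \label{eq:bracket}
\end{equation}

Theorem \ref{thm:converse} is the converse. Up to constant factors, the only constraints on $I$ are \eqref{eq:CM} and the elementary facts that $tI(t)\leq d$ and $tI(t)\to d$ as $t\to\infty$. Thus the conjecture of Cheng and Geng, although false as a statement about derivatives, describes the possible sizes of $I$ correctly and completely. Theorem \ref{thm:diff} restores the constant $c=1$ in the differential inequality, at the cost of a term $Cd^2I^2/t^2$.

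The main new estimate bounds the fourth moment of the score by the Fisher information at a \emph{later} time. It allows us to treat $\sqrt{f_t}$ as an almost linear heat flow.

\paragraph{Scope.}
The measure $\mu$ is arbitrary throughout. Inequalities \eqref{eq:three} and \eqref{eq:CM}, with constant $e^{Cd}$, are also proved on complete manifolds with nonnegative Ricci curvature. The lower bound, the converse and the differential inequality are Euclidean statements. The comparison \eqref{eq:CM} concerns the values of $I$ and gives no sign for its derivatives. For $d=1$ it already follows from \cite{LNW} and the classical approximation in Lemma \ref{lem:sparse}. We do not determine $c_*$. From now on $c$ and $C$ denote positive universal constants.

\section{Heat-flow identities and kernel bounds}
\label{sec:identities}

In Sections \ref{sec:identities} and \ref{sec:upper}, $\M$ is a complete connected $d$-dimensional Riemannian manifold without boundary and with $\mathrm{Ric}\geq0$. The main example is $\R^d$. Write $P_t=e^{t\Delta/2}$ and $f_t=P_t\mu$, and set
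\begin{equation}
 u=\log f_t,\qquad r=|\nabla u|^2,\qquad \avg{\mathcal O}_t=\int f_t\,\mathcal O,\qquad I(t)=\avg r_t .
\end{equation}
The symbol $\|\cdot\|$ is the $L^2$ norm for the volume measure. Rescaling the metric preserves the hypotheses, so any one time or decay rate may be normalized to $1$.

\subsection{Complex time}

For $s>0$, the functions $f_z(x)$ and $\nabla f_z(x)$ are holomorphic in $z$ near the disc $|z-s|\leq s/2$. On this disc
\begin{equation}
 \boxed{|f_z|+\sqrt s\,|\nabla f_z|\leq Af_{Ks},\qquad s^2\,\frac{|\nabla f_s|^4}{f_s^3}\leq Af_{Ks},}
 \label{eq:kernel}
\end{equation}
where $A\geq1$ and $K\geq2$ depend only on $d$.

On $\R^d$ we may take $K=2$ and $A=2^{d+3}$. Indeed, let $s=1$. On the disc $|z|\geq\frac12$ and $\operatorname{Re}(1/z)\geq\frac23$, so
\[
 |\gamma_z|\leq2^de^{-|x|^2/12}\gamma_2,\qquad
 |\nabla\gamma_z|\leq2|x||\gamma_z|\leq3\cdot2^d\gamma_2 .
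\]
Convolution with $\mu$ gives the first bound. By Jensen's inequality $|\nabla f_1|^4/f_1^3\leq\mu*(|x|^4\gamma_1)$, and $|x|^4\gamma_1\leq9\cdot2^{d/2}\gamma_2$ gives the second.

On a general $\M$ we may take $K=140$ and $A=e^{Cd}$. This is verified in Section \ref{sec:ricci}.

\subsection{Standard properties}

By \eqref{eq:kernel} we have $f_tr\leq At^{-1}f_{Kt}$, so $I(t)$ is finite. The gradient bound $|\nabla P_hf|\leq P_h|\nabla f|$ and Cauchy--Schwarz show that $I$ is nonincreasing \cite{BGL}.

On $\R^d$ we have $\nabla u(Y)=-t^{-1/2}\E[Z\mid Y]$, and hence $I(t)\leq d/t$. Moreover, $I_\mu(t)$ is continuous under weak convergence of $\mu$. Indeed, the integrands converge pointwise, and they are dominated by the functions $At^{-1}f_{2t}$, which converge in $L^1$. Applied to the laws of $X/\sqrt t$, this gives
\begin{equation}
 \lim_{t\to\infty}tI(t)=d\qquad\text{on }\R^d.
 \label{eq:larget}
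\end{equation}

\subsection{The square root of the density}

Put $v_t=\sqrt{f_t}$, so that $I(t)=4\|\nabla v_t\|^2$. Jensen's inequality gives $v_{s+h}\geq P_hv_s$. Together with the spectral theorem, this yields
\begin{equation}
 \|v_{s+h}-v_s\|^2\leq2-2\int v_sP_hv_s\leq h\|\nabla v_s\|^2=\frac h4I(s).
 \label{eq:hellinger}
\end{equation}
In terms of $v$, the heat equation reads
\begin{equation}
 \boxed{\p_tv=\tfrac12\Delta v+\mathcal N,\qquad \mathcal N=\tfrac18rv,\qquad \|\mathcal N_t\|^2=\tfrac1{64}\avg{r^2}_t.}
 \label{eq:sqrt}
\end{equation}
By \eqref{eq:kernel}, $\|\mathcal N_t\|$ is locally bounded for $t>0$. The weak form of \eqref{eq:sqrt} extends from test functions in $C_c^\infty$ to the domain of $\Delta$, because $C_c^\infty$ is a core. Each projection of $v$ onto a bounded spectral interval therefore solves an ordinary differential equation in $L^2$. Solving it and enlarging the interval gives Duhamel's formula
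\begin{equation}
 v_t=P_{t-\sigma}v_\sigma+\int_\sigma^tP_{t-s}\mathcal N_s\,ds\qquad(0<\sigma\leq t).
 \label{eq:duhamel}
\end{equation}

\section{The universal upper bound}
\label{sec:upper}

\subsection{Reduction to a maximum principle}

As in \cite{AH}, we remove the product of averages by introducing an auxiliary rate $\tau>0$. We shall find a constant $\Gamma$ such that
\begin{equation}
 e^{\tau t}I(t)\leq\Gamma\max\big\{e^{\tau t_0}I(t_0),\,e^{\tau t_1}I(t_1)\big\}\qquad(0<t_0<t<t_1).
 \label{eq:max}
\end{equation}
Take $f_{t_0}$ as the new initial measure and rescale so that $\tau=1$. It then suffices to prove
\begin{equation}
 e^tI(t)\leq\Gamma\max\{I(0),\,e^TI(T)\}\qquad(0<t<T),
 \label{eq:max1}
\end{equation}
where $I$ is finite and nonincreasing on $[0,\infty)$.

If $\mathcal N$ vanished, \eqref{eq:max1} would follow from the spectral theorem. A bound $\|\mathcal N_s\|^2\lesssim I(s)/s$ at the same time $s$ would give a relative error that is not integrable in $s$. We gain integrability by moving the right-hand side into the future.

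\subsection{The nonlinear term is controlled by a later time}

Let $S=[\frac{13}{12},\frac32]$. Consider the disc $|z-1|<\frac12$ slit along $S$, and let $\omega$ be its harmonic measure seen from $z=1$. A M\"obius map followed by a square root sends this domain to the upper half of the unit disc. The slit goes to the diameter, and the point $1$ goes to $i/\sqrt6$. Hence
\[
 \omega(S)=1-\frac4\pi\arctan\frac1{\sqrt6}>\frac12 .
\]
Let $\bar\omega$ be the restriction of $\omega$ to $S$, normalized to have mass one. Suppose that $G$ is vector valued, holomorphic near the closed disc, and bounded by $1$ on it. Then $\log|G|^2$ is subharmonic and nonpositive, so
\[
 \log|G(1)|^2\leq\int_S\log|G|^2\,d\omega\leq\omega(S)\log\int_S|G|^2\,d\bar\omega\leq\frac12\log\int_S|G|^2\,d\bar\omega .
\]
This is a form of the classical two-constants theorem \cite{Ransford}.

Put $w=f_K$. At each point $x$ define
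\begin{equation}
 \Phi(z)=\frac{\big(f_z(x)-w(x),\ \nabla f_z(x)\big)}{w(x)}\in\mathbb C^{1+d}.
\end{equation}
By \eqref{eq:kernel}, $|\Phi|\leq2A$ on the disc. Taking $G=\Phi/2A$ gives
\begin{equation}
 |\Phi(1)|^4\leq4A^2\int_S|\Phi(\sigma)|^2\,d\bar\omega(\sigma).
 \label{eq:step1}
\end{equation}

Next, at every point,
\begin{equation}
 \frac{|\nabla f_1|^4}{f_1^3}\leq16A\,w\,|\Phi(1)|^4 .
 \label{eq:step2}
\end{equation}
Where $f_1\geq w/2$, the left side is at most $8|\nabla f_1|^4/w^3\leq8w|\Phi(1)|^4$. Where $f_1<w/2$, the first component of $\Phi$ gives $|\Phi(1)|\geq\frac12$, and the left side is at most $Aw$ by \eqref{eq:kernel}.

Finally, let $\sigma\in S$. Since $f_\sigma\leq Aw$, inequality \eqref{eq:hellinger} gives
\begin{equation}
 \int w|\Phi(\sigma)|^2
 \leq(1+\sqrt A)^2\|v_K-v_\sigma\|^2+AI(\sigma)
 \leq KA\,I(\sigma)\leq KA\,I(\tfrac{13}{12}).
 \label{eq:step3}
\end{equation}
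Combine \eqref{eq:step1}--\eqref{eq:step3}, integrate over $x$, and restore the scale. For every $s>0$ we obtain
\begin{equation}
 \boxed{\avg{r^2}_s\leq\frac{64KA^4}{s}\,I\Big(\frac{13s}{12}\Big).}
 \label{eq:key}
\end{equation}
Set $a(s)=\|\nabla v_s\|=\frac12\sqrt{I(s)}$ and $B=2\sqrt K A^2$. Then \eqref{eq:sqrt} and \eqref{eq:key} give
\begin{equation}
 \|\mathcal N_s\|\leq B\,a(13s/12)\qquad(s\geq1).
 \label{eq:Nbound}
\end{equation}

\subsection{High frequencies forward, low frequencies backward}

We now use the Lyapunov--Perron splitting. Perturbative log-convexity arguments in Hilbert space go back to Agmon and Nirenberg \cite{AN}.

Let $s_0=24\log(104B)$. For $t\leq s_0$, monotonicity gives $e^tI(t)\leq e^{s_0}I(0)$. Assume therefore that $s_0\leq t\leq T$, and put
\[
 M=\sup_{s_0\leq s\leq T}e^{s/2}a(s)<\infty,\qquad b=e^{T/2}a(T).
\]
Let $L=\sqrt{-\Delta}$, so that $a(t)=\|Lv_t\|$. Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $L$ onto $(1,\infty)$ and $[0,1]$. On the range of $\Pi_-$ the heat flow is invertible, so \eqref{eq:duhamel} gives
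\begin{align*}
 \Pi_+Lv_t&=e^{-(t-s_0)L^2/2}\Pi_+Lv_{s_0}+\int_{s_0}^tLe^{-(t-s)L^2/2}\Pi_+\mathcal N_s\,ds,\\
 \Pi_-Lv_t&=e^{(T-t)L^2/2}\Pi_-Lv_T-\int_t^TLe^{(s-t)L^2/2}\Pi_-\mathcal N_s\,ds .
\end{align*}
For $\xi\geq1$ and $h>0$, the inequality $\xi\leq1+\sqrt{\xi^2-1}$ implies $\xi e^{-h\xi^2/2}\leq(1+h^{-1/2})e^{-h/2}$. For $0\leq\xi\leq1$ we have $\xi e^{h\xi^2/2}\leq e^{h/2}$. Consequently
\begin{equation}
 e^{t/2}a(t)\leq e^{s_0/2}a(0)+b+\int_{s_0}^T\big(1+|t-s|^{-1/2}\big)e^{s/2}\|\mathcal N_s\|\,ds .
 \label{eq:split}
\end{equation}

If $13s/12\leq T$, then $e^{s/2}a(13s/12)\leq Me^{-s/24}$. Otherwise $a(13s/12)\leq a(T)$. Thus \eqref{eq:Nbound} gives
\[
 e^{s/2}\|\mathcal N_s\|\leq B\big(Me^{-s/24}+b\,e^{-(T-s)/2}\big).
\]
For any $g\geq0$ we have $\int(1+|t-s|^{-1/2})g(s)\,ds\leq2\int g+4\sup g$. Taking the supremum over $t$ in \eqref{eq:split}, we find
\[
 M\leq e^{s_0/2}a(0)+(1+8B)b+52Be^{-s_0/24}M .
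\]
The last term equals $M/2$, and $1+8B\leq e^{s_0/2}$. Hence $M\leq4e^{s_0/2}\max\{a(0),b\}$. Squaring proves \eqref{eq:max1}, and therefore \eqref{eq:max}, with
\begin{equation}
 \Gamma=16\,e^{s_0}=16\,(104B)^{24}.
 \label{eq:Gamma}
\end{equation}

\begin{theorem}[Three-time inequality]
\label{thm:three}
Let $\mu$ be a probability measure on a complete connected $d$-dimensional manifold with $\mathrm{Ric}\geq0$. For $0<t_0<t_1$ and $0<\theta<1$,
\begin{equation}
 I\big((1-\theta)t_0+\theta t_1\big)\leq\Gamma\,I(t_0)^{1-\theta}I(t_1)^\theta,\qquad\Gamma\leq e^{Cd}.
 \label{eq:threeM}
\end{equation}
On $\R^d$ one may take $\Gamma=2^{48d+352}$.
\end{theorem}

\begin{proof}
If $I(t_0)=I(t_1)$, use monotonicity. If $I(t_1)=0$, let $\tau\to\infty$ in \eqref{eq:max}. Otherwise choose $\tau>0$ so that the two terms in the maximum are equal. The bounds on $\Gamma$ follow from \eqref{eq:Gamma} and the values of $A$ and $K$.
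\end{proof}

On a compact manifold, let $\Ent(t)=\frac12\int_t^\infty I$. By de Bruijn's identity, this is the entropy of $f_t$ relative to the uniform distribution.

\begin{corollary}[Decay at the spectral rate]
\label{cor:gap}
Let $\M$ be as above and compact. Suppose that $\mu$ annihilates all eigenfunctions of $-\Delta$ with eigenvalue in $(0,\lambda)$. Then, for $0<s\leq t$,
\[
 I(t)\leq\Gamma e^{-\lambda(t-s)}I(s),\qquad \Ent(t)\leq\Gamma e^{-\lambda(t-s)}\Ent(s).
\]
\end{corollary}

\begin{proof}
As $t_1\to\infty$, $f_{t_1}$ tends uniformly to a positive constant, so $I(t_1)=O(e^{-\lambda t_1})$. In \eqref{eq:threeM} take $t_0=s$ and $\theta=(t-s)/(t_1-s)$, and let $t_1\to\infty$. This gives the first bound. Apply it to the times $s+h$ and $t+h$, and integrate over $h>0$, to get the second.
\end{proof}

\subsection{From three times to a Laplace transform}

The next lemma is a version of a classical construction of Erd\H os and K\H ov\'ari \cite{EK}.

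\begin{lemma}
\label{lem:sparse}
Let $F$ be positive, nonincreasing and log-convex on $(0,\infty)$, and let $J\subset(0,\infty)$ be a compact interval. There are finitely many functions $E_k(t)=b_ke^{-\lambda_kt}\leq F(t)$, with $b_k>0$ and $\lambda_k\geq0$, such that
\begin{enumerate}
\item[(i)] $\max_kE_k\geq F/2$ on $J$;
\item[(ii)] $\sum_kE_k\leq8F$ and $\sum_k\sqrt{E_k}\leq14\sqrt F$ on $(0,\infty)$;
\item[(iii)] $\lambda_{k+2}<\lambda_k$ and $b_{k+2}\leq b_k/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $s\in J$, a supporting line of $\log F$ gives an exponential $E\leq F$ with $E(s)=F(s)$. The set $\{E>F/2\}$ is an open interval containing $s$. Choose a minimal finite cover $U_1,U_2,\dots$ of $J$ by such intervals, ordered from left to right. Let $E_k$ and $s_k\in U_k$ be the corresponding exponentials and contact points. Then (i) holds.

By minimality, $U_k$ and $U_{k+2}$ are disjoint. Hence the exponential $E_{k+2}/E_k$ is at most $\frac12$ at $s_k$ and at least $2$ at $s_{k+2}>s_k$. It is therefore increasing, which gives (iii). Moreover, $E_{k+2}\leq E_k/2$ for $t\leq s_k$, and $E_k\leq E_{k+2}/2$ for $t\geq s_{k+2}$.

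Fix $t$, and sort the indices by their parity and by whether $s_k<t$. In each of the four groups, the numbers $E_k(t)$ are dominated by the sequence $F(t),F(t)/2,F(t)/4,\dots$. This proves (ii).
\end{proof}

\begin{theorem}[Complete monotonicity up to a factor]
\label{thm:CM}
Under the hypotheses of Theorem \ref{thm:three}, there is a positive measure $\nu$ on $[0,\infty)$ such that
\[
 \int e^{-\lambda t}\,d\nu(\lambda)\leq I(t)\leq16\,\Gamma\int e^{-\lambda t}\,d\nu(\lambda)\qquad\text{for all }t>0.
\]
The best Euclidean constants satisfy $\Gamma_d\leq C_d\leq16\Gamma_d$.
\end{theorem}

\begin{proof}
If $I$ vanishes somewhere, it vanishes identically by \eqref{eq:threeM} and monotonicity, and we take $\nu=0$. Otherwise let $\log F$ be the greatest convex minorant of $\log I$. In one variable this minorant is the infimum over chords, so \eqref{eq:threeM} gives $I/\Gamma\leq F\leq I$. The convex function $\log F$ is bounded above near infinity, and hence nonincreasing.

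Apply Lemma \ref{lem:sparse} with $J=[1/n,n]$, and put $G_n=\frac18\sum_kE_k$. Then $G_n$ is completely monotone, $G_n\leq F$ everywhere, and $G_n\geq F/16$ on $J$. By Helly's theorem a subsequence converges pointwise to a function $G$ with $F/16\leq G\leq F$. A pointwise limit of completely monotone functions is completely monotone, and so $G$ is a Laplace transform by Bernstein's theorem \cite[Chapter 1]{SSV}.

On $\R^d$ this argument applies with $\Gamma=\Gamma_d$, which gives $C_d\leq16\Gamma_d$. Laplace transforms of positive measures are log-convex, which gives $\Gamma_d\leq C_d$.
\end{proof}

\section{The explicit constructions}

\subsection{Lattices force an exponential factor}

Let $\Lambda\subset\R^d$ be a lattice of covolume one, and let $\Lambda^*=\{k:k\cdot\Lambda\subset2\pi\mathbb Z\}$. Write $\lambda$ for the least value of $|k|^2$ on $\Lambda^*\setminus\{0\}$. The heat kernel of the torus $\R^d/\Lambda$ is
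\begin{equation}
 g_t(x)=\sum_{\ell\in\Lambda}\gamma_t(x-\ell)=\sum_{k\in\Lambda^*}e^{-|k|^2t/2}e^{ik\cdot x}.
\end{equation}
Let $I_\Lambda(t)$ and $\Ent(t)$ be its Fisher information and relative entropy on the torus.

We first transfer the Euclidean inequality to $I_\Lambda$. Fix a basis of $\Lambda$, and let $X_N$ be uniform on the lattice points with coordinates in $\{1,\dots,N\}$. Call its law $\mu_N$. The distance from $X_N$ to the set of omitted lattice points tends to infinity in probability. Therefore
\[
 \nabla\log(\mu_N*\gamma_t)(X_N+\sqrt tZ)\longrightarrow\nabla\log g_t(\sqrt tZ)\qquad\text{in probability}.
\]
The left side has fourth moment at most $t^{-2}\E|Z|^4$, so $I_{\mu_N}(t)\to I_\Lambda(t)$. Thus $I_\Lambda(t)\leq d/t$, and $I_\Lambda$ satisfies \eqref{eq:three} with the Euclidean constant $\Gamma_d$.

The proof of Corollary \ref{cor:gap}, with $s=1/\lambda$, now gives $I_\Lambda(t)\leq\Gamma_d\,d\lambda\,e^{1-\lambda t}$ for $t\geq1/\lambda$. Integrating,
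\begin{equation}
 \Ent(t)\leq\frac{ed}2\,\Gamma_d\,e^{-\lambda t}\qquad(t\geq1/\lambda).
 \label{eq:entup}
\end{equation}
In the other direction, $g_t\geq\gamma_t$ implies
\begin{equation}
 \Ent(t)=\int_{\R^d}\gamma_t\log g_t\geq-\frac d2\log(2\pi et).
 \label{eq:entlow}
\end{equation}
So the flow cannot mix much before the time $1/(2\pi e)$, which is Poltyrev's threshold in lattice coding \cite{Poltyrev}. If $\Lambda^*$ is a dense packing, the factor $e^{-\lambda t}$ is already exponentially small at that time.

\begin{theorem}[Exponential lower bound]
\label{thm:lattice}
If $d\geq2$ and $\R^d$ has a lattice sphere packing of density $\delta$, then
\[
 \Gamma_d\geq\frac2{ed}\exp\Big(\frac{4(d-2)}{e^2}\,\delta^{2/d}\Big).
\]
In particular, $\Gamma_d\geq\frac1{2d}e^{d/e^2}$ for every $d\geq1$.
\end{theorem}

\begin{proof}
Scale the packing lattice to covolume $(2\pi)^d$ and call it $\Lambda^*$. If $\omega_d$ is the volume of the unit ball, then $\delta=\omega_d(\sqrt\lambda/4\pi)^d$. Since $\omega_d^{2/d}\leq2\pi e/d$, we get $\lambda\geq8\pi d\,\delta^{2/d}/e$. Put $t_*=e^{-2/d}/(2\pi e)$. Then
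\[
 \lambda t_*\geq\frac{4d}{e^2}e^{-2/d}\delta^{2/d}\geq\frac{4(d-2)}{e^2}\delta^{2/d},
\]
and $\Ent(t_*)\geq1$ by \eqref{eq:entlow}. If $\lambda t_*\geq1$, then \eqref{eq:entup} gives $\Gamma_d\geq\frac2{ed}e^{\lambda t_*}$. If $\lambda t_*<1$, the same bound follows from $\Gamma_d\geq1$.

The Minkowski--Hlawka theorem provides a lattice with $\delta\geq2^{-d}$ \cite{CS}. This gives the last claim for $d\geq2$, and for $d=1$ it is trivial.
\end{proof}

\subsection{A positive Fourier product with prescribed profile}
\label{sec:riesz}

Let $F$ be positive, nonincreasing and log-convex, with $F(t)\leq1/t$. We use Riesz products to build a measure on $\R$ whose Fisher information is comparable to $F(t)+1/(t+1)$.

Apply Lemma \ref{lem:sparse} with $J=[1/n,1]$. Since $E_k\leq1/t$, we have $\lambda_k>0$ and $b_k\leq e\lambda_k$. Discard the indices with $\lambda_k<4^6$; for these, $E_k\leq C$. For the others set
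\[
 \xi_k=\sqrt{\lambda_k},\qquad\alpha_k=\varepsilon\sqrt{b_k}/\xi_k,
\]
where $\varepsilon\leq1/24$ is a small universal constant. Say that $k$ lies in block $j\geq6$ if $2^j\leq\xi_k<2^{j+1}$. Divide the indices into twelve classes, according to the parity of $k$ and the residue of $j$ modulo $6$.

Fix a class. From now on $k$ ranges over this class, and block numbers range over its residue class. By Lemma \ref{lem:sparse}(iii),
\begin{equation}
 \sum_{k\text{ in block }j}\alpha_k\leq\frac{2\sqrt e\,\varepsilon}{1-2^{-1/2}}\leq12\varepsilon\leq\frac12 .
 \label{eq:block}
\end{equation}
As an envelope take the probability density
\[
 \rho(x)=\frac{\cosh1-\cos x}{\pi\sinh 1\,(1+x^2)},\qquad
 \widehat\rho(\xi)=\int e^{i\xi x}\rho(x)\,dx=\frac{\sinh\big((1-|\xi|)_+\big)}{\sinh1}.
\]
It is entire, and $|\rho(x+iy)|+|\rho'(x+iy)|\leq C_0e^{|y|}\rho(x)$ for a universal $C_0\geq1$. Define
\begin{equation}
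 g_j=\sum_{k\text{ in block }j}\alpha_k\cos\xi_kx,\qquad
 h_j=\rho\prod_{l<j}(1+g_l).
\end{equation}
For large $j$ the product stabilizes, and we call it $h$.

Put $\beta_j=2^{j-4}$. The block numbers differ by multiples of $6$, so $1+\sum_{l<j}2^{l+1}\leq\beta_j$. Hence $\widehat{h_j}$ is supported in $[-\beta_j,\beta_j]$, and $\widehat{h_jg_j}$ vanishes on $[-1,1]$. All the Fourier transforms involved are nonnegative. It follows that $h$ is a positive probability density with
\begin{equation}
 \widehat h\geq0,\qquad\widehat h=\widehat\rho\ \text{ on }[-1,1],\qquad\widehat h(\xi_k)\geq\alpha_k/2 .
 \label{eq:hhat}
\end{equation}
By \eqref{eq:block} and the bound $|\cos(x+iy)-\cos x|\leq e^{|y|}-1$, we have $|1+g_l(x+iy)|\leq e^{2^{l+1}|y|}(1+g_l(x))$. Multiplying these bounds and convolving with $\gamma_t$ gives
\begin{equation}
 |H_j(x+iy)|\leq C_0e^{\beta_j|y|}H_j(x),\qquad H_j=h_j*\gamma_t .
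 \label{eq:growth}
\end{equation}

\subsection{The score of the product at positive time}

Fix $t>0$, and let $m_j$ be the smallest constant for which
\begin{equation}
 |H_j'(x+iy)|\leq m_je^{\beta_j|y|}H_j(x)\qquad(x,y\in\R).
 \label{eq:mj}
\end{equation}
Let $j_0$ be the first block number with $4^{j_0}t>1$. In the earlier blocks $\xi_k^2t\leq4$. The product rule applied to $h_{j_0}$, followed by convolution, gives
\begin{equation}
 m_{j_0}\leq C_0\Big(1+2\sum_{\xi_k<2^{j_0}}\alpha_k\xi_k\Big)\leq C\Big(1+\sum_k\sqrt{E_k(t)}\Big).
 \label{eq:mstart}
\end{equation}

For $j\geq j_0$ we use the following identity, which is checked by taking Fourier transforms:
\begin{equation}
 H_{j+6}(z)=H_j(z)+\frac12\sum_{k\text{ in block }j}\ \sum_\pm\alpha_ke^{-\xi_k^2t/2}e^{\pm i\xi_kz}H_j(z\pm i\xi_kt).
 \label{eq:Hrec}
\end{equation}
Put
\[
 \delta_j=C_0\sum_{k\text{ in block }j}\alpha_k(1+\xi_k^2t)e^{-\xi_k^2t/4}.
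\]
By \eqref{eq:block}, $\sum_{j\geq j_0}\delta_j\leq C\varepsilon$. We choose $\varepsilon$ so that this is at most $\frac12$. In block $j$ we have $\beta_j\leq\xi_k/4$, so \eqref{eq:growth} and \eqref{eq:Hrec} give $H_{j+6}(x)\geq(1-\delta_j)H_j(x)$ for real $x$.

For $z=x+iy$, integrating \eqref{eq:mj} along the vertical segment from $z$ gives
\[
 |H_j(z\pm i\xi_kt)|\leq\big(C_0+m_j\,\xi_kt\,e^{\beta_j\xi_kt}\big)e^{\beta_j|y|}H_j(x).
\]
Differentiate \eqref{eq:Hrec}, and use this bound together with \eqref{eq:mj} and $\beta_j+2^{j+1}\leq\beta_{j+6}$. Since $\alpha_k\xi_ke^{-\xi_k^2t/2}=\varepsilon\sqrt{E_k(t)}$, we obtain
\[
 (1-\delta_j)\,m_{j+6}\leq(1+\delta_j)\,m_j+C_0\varepsilon\sum_{k\text{ in block }j}\sqrt{E_k(t)} .
\]
The product of the factors $(1+\delta_j)/(1-\delta_j)$ is universally bounded. Iterating from \eqref{eq:mstart} and using Lemma \ref{lem:sparse}(ii), we conclude that
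\begin{equation}
 \boxed{\sup_x|\p_x\log(h*\gamma_t)|\leq C\big(1+\sqrt{F(t)}\big).}
 \label{eq:score}
\end{equation}

Call two positive functions on $(0,\infty)$ \emph{comparable} if their ratio is bounded above and below by positive constants.

\begin{theorem}[Classification of profiles]
\label{thm:converse}
\emph{(a)} Let $F$ be positive, nonincreasing and log-convex on $(0,\infty)$, with $F(t)\leq1/t$, and let $R>0$. There is a probability measure $\mu$ on $\R$ such that
\[
 c\Big(F(t)+\frac1{t+R^2}\Big)\leq I_\mu(t)\leq C\Big(F(t)+\frac1{t+R^2}\Big)\qquad\text{for all }t>0.
\]
\emph{(b)} Let $d\geq1$. A positive function $F$ on $(0,\infty)$ is comparable to $I_\mu$ for some probability measure $\mu$ on $\R^d$ if and only if it is comparable to a completely monotone function and
\[
 \sup_{t>0}tF(t)<\infty,\qquad\liminf_{t\to\infty}tF(t)>0 .
\]
\end{theorem}

\begin{proof}
(a) By scaling, assume $R=1$. Let $\mu_n$ be the average of the twelve densities $h$. Fisher information is convex in the density, so \eqref{eq:score} gives $I_{\mu_n}\leq C(1+F)$. Together with $I_{\mu_n}\leq1/t$, this is the required upper bound for $\mu_n$.

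For every measure and every $\xi$, Cauchy--Schwarz gives $|\xi\widehat{f_t}(\xi)|\leq\int|f_t'|\leq\sqrt{I(t)}$. Thus
\[
 I_{\mu_n}(t)\geq\xi^2|\widehat{\mu_n}(\xi)|^2e^{-\xi^2t}.
\]
By \eqref{eq:hhat}, the choice $\xi=1/(2\sqrt{t+1})$ gives $I_{\mu_n}(t)\geq c/(t+1)$. The choice $\xi=\xi_k$ gives $I_{\mu_n}(t)\geq(\varepsilon/24)^2E_k(t)$ for every index that was kept, in any class. The discarded $E_k$ are bounded, and $F\leq2/(t+1)$ for $t\geq1$. Lemma \ref{lem:sparse}(i) therefore gives the required lower bound for $\mu_n$ at all $t\geq1/n$.

All the $\widehat{\mu_n}$ agree near the origin, so the sequence is tight. By the weak continuity of $I_\mu(t)$, any subsequential limit $\mu$ satisfies both bounds for all $t>0$.

(b) Necessity follows from Theorem \ref{thm:CM}, the bound $I\leq d/t$, and \eqref{eq:larget}. For sufficiency we may assume that $F$ is completely monotone and $F\leq1/t$. The condition at infinity and monotonicity imply that $F$ is comparable to $F+1/(t+1)$. Take $\mu$ from (a). The product measure $\mu^{\otimes d}$ has Fisher information $d\cdot I_\mu$.
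\end{proof}

\section{Verification of the kernel bounds on manifolds}
\label{sec:ricci}

It remains to prove \eqref{eq:kernel} on $\M$, with $s=1$. Let $p_t$ be the heat kernel and $\varrho$ the Riemannian distance. We use three known facts.
\begin{enumerate}
\item Positive solutions satisfy the Li--Yau inequalities \cite{LiYau}. In our normalization, for $0<s<t$,
\[
 \frac{|\nabla f_t|^2}{f_t^2}\leq\frac{2\p_tf_t}{f_t}+\frac dt,\qquad
 f_s(x)\leq\Big(\frac ts\Big)^{d/2}\exp\Big(\frac{\varrho(x,y)^2}{2(t-s)}\Big)f_t(y).
\]
\item The distance of Brownian motion from its starting point is stochastically dominated by its Euclidean counterpart \cite[Section 3.5]{Hsu}. In particular, $\int e^{\varrho(x,\cdot)^2}p_\eta(x,\cdot)\leq(1-2\eta)^{-d/2}$ for $\eta<\frac12$.
\item If $\phi$ is bounded and $\alpha$-Lipschitz and $\operatorname{Re}\zeta>0$, then
\[
 \|e^\phi P_\zeta g\|\leq\exp\Big(\frac{\alpha^2|\zeta|^2}{2\operatorname{Re}\zeta}\Big)\|e^\phi g\| .
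\]
This is Davies' weighted estimate \cite{Davies}. Along the ray of argument $\vartheta$, integration by parts bounds the derivative of $\|e^\phi P_\zeta g\|^2$ by $\alpha^2/\cos\vartheta$ times the same quantity.
\end{enumerate}

Take $\eta=1/32$. Fact 1 gives $p_\eta(x,\cdot)\leq8^de^{\varrho(x,\cdot)^2/2}p_2(x,x)$. Since $2\alpha\varrho\leq2\alpha^2+\varrho^2/2$, fact 2 then gives
\[
 \big\|e^{\alpha\varrho(x,\cdot)}p_\eta(x,\cdot)\big\|^2\leq9^de^{2\alpha^2}p_2(x,x).
\]
Let $\Omega=\{z:\operatorname{Re}z\geq\frac18,\ |z|\leq2\}$. For $z\in\Omega$, write $p_z(x,y)=\int p_\eta(y,\cdot)\,P_{z-2\eta}\,p_\eta(x,\cdot)$. Apply fact 3 with $\phi=\alpha\min\{\varrho(x,\cdot),\varrho(x,y)\}$; the exponent there is at most $32\alpha^2$. This gives
\[
 |p_z(x,y)|\leq9^de^{34\alpha^2-\alpha\varrho(x,y)}\sqrt{p_2(x,x)\,p_2(y,y)} .
\]
With $\alpha=\varrho(x,y)/68$, the exponent equals $-\varrho(x,y)^2/136$. By fact 1, both $p_2(x,x)$ and $p_2(y,y)$ are at most $6^de^{\varrho(x,y)^2/136}p_{70}(x,y)$. Integrating against $\mu$, we see that $f_z$ is holomorphic in the interior of $\Omega$ and
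\begin{equation}
 |f_z|\leq\bar f:=54^df_{70}\qquad(z\in\Omega).
\end{equation}

Cauchy's estimate gives $|\p_t^2f_t|\leq C\bar f$ on $[\frac3{16},\frac32]$. For $t\in\{\frac14,1\}$ and $|h|\leq\frac1{16}$, positivity therefore implies $0\leq f_t+h\p_tf_t+C\bar fh^2$. Taking $h=\pm\frac1{16}\sqrt{f_t/\bar f}$ yields $(\p_tf_t)^2\leq Cf_t\bar f$. At these two times, fact 1 now gives
\[
 \frac{|\nabla f_t|^4}{f_t^3}\leq Cd^2\bar f,\qquad|\nabla f_t|\leq C\sqrt d\,\bar f .
\]
In particular, for a point mass, $|\nabla_xp_{1/4}|\leq C\sqrt d\,54^dp_{70}$. For $z$ near the disc $|z-1|\leq\frac12$ we conclude that
\[
 |\nabla f_z(x)|=\Big|\int\nabla_xp_{1/4}(x,y)\,f_{z-1/4}(y)\,dy\Big|\leq C\sqrt d\,54^{2d}f_{140}(x),
\]
and the integral is holomorphic in $z$. Since $f_{70}\leq2^{d/2}f_{140}$, this proves \eqref{eq:kernel} with $K=140$ and $A=e^{Cd}$.

\section{Corrected log-convexity and open directions}

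We return to $\R^d$ and to the differential inequality of \cite{AH}. Put
\[
 p=\nabla u,\qquad W=\frac{\Delta f}f,\qquad U=\frac{\Delta^2f}f=\Delta W+2p\cdot\nabla W+W^2 .
\]
Up to a power of $t$ and a sign, each quotient $\p^\alpha f_t/f_t$ is the conditional expectation of a Hermite polynomial in $Z$. These quotients therefore have moments of all orders, locally uniformly in $t$. As in \cite{AH}, this justifies the differentiations below and the integrations by parts
\begin{equation}
 \avg{p\cdot\nabla\varphi}=-\avg{W\varphi},\qquad
 \avg{\nabla\varphi\cdot\nabla W}=-\avg{\varphi\,(U-W^2-p\cdot\nabla W)} .
 \label{eq:ibp}
\end{equation}

We have $\p_tf=\frac12Wf$, $\p_t^2f=\frac14Uf$, $\p_tp=\frac12\nabla W$ and $\p_tW=\frac12(U-W^2)$. Differentiating $I=\int fr$ gives
\begin{align*}
 I'&=\avg{\tfrac12rW+p\cdot\nabla W},\\
 I''&=\avg{\tfrac14rU+Wp\cdot\nabla W+\tfrac12|\nabla W|^2+\tfrac12p\cdot\nabla(U-W^2)} .
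\end{align*}
By \eqref{eq:ibp},
\[
 \avg{p\cdot\nabla(U-W^2)}=\avg{|\nabla W|^2-Wp\cdot\nabla W}=\avg{|\nabla W|^2+\tfrac12W^3}.
\]
Hence, for every real $\tau$,
\begin{equation}
 \boxed{I''+2\tau I'+\tau^2I=\avg{\big|\nabla W+(\tau+\tfrac12W)p\big|^2+\tfrac14r(U-W^2)+\tfrac14W^3}.}
 \label{eq:square}
\end{equation}

Now take $t=1$. Then $W=\E[|Z|^2-d\mid Y]$ and $U=\E[q(|Z|^2)\mid Y]$, where $q(y)=(y-d)^2-4(y-d)-2d$. Jensen's inequality gives
\[
 U-W^2\geq-4W-2d,\qquad 0\leq r\leq W+d .
\]
If $W\leq d+8$, then $rW\leq(d+8)r$. Otherwise $rW\leq2W^2\leq W^3/4$. Writing $m=\max\{-W,0\}\in[0,d]$ and $N=\avg{m^3}$, we get
\begin{equation}
 I''+2\tau I'+\tau^2I\geq-\big(\tfrac32d+8\big)I-\tfrac14N .
 \label{eq:reduce}
\end{equation}

To bound $N$, put $G=\avg{m^2|\nabla W|^2}$. By \eqref{eq:ibp},
\[
 N=\avg{p\cdot\nabla m^2}\leq2\sqrt{IG},\qquad
 3G=-\avg{\nabla m^3\cdot\nabla W}=\avg{m^3U-\tfrac34m^5}\leq\avg{m^3U}.
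\]
For all $y\geq0$ we have
\[
 q(y)\leq y^2+3d^2\leq Cd^2+d^{-3}\big(2^{-d/2}e^{y/4}-4\big).
\]
Indeed, once $y$ exceeds a large universal multiple of $d$, we have $d^3y^2\leq y^5\leq2^{-d/2}e^{y/4}$. Now $\E[2^{-d/2}e^{|Z|^2/4}\mid Y]=f_2/f_1$ and $m\leq d$, so
\[
 m^3U\leq Cd^2m^3+(f_2/f_1-4)_+ .
\]
The inequality $x^2-4\leq\frac43(x-1)^2$ and \eqref{eq:hellinger} give $\int(f_2-4f_1)_+\leq I/3$. Hence $N^2\leq\frac43I\,(Cd^2N+I/3)$, and so
\begin{equation}
 N\leq Cd^2I .
 \label{eq:N}
\end{equation}

\begin{theorem}[Corrected log-convexity]
\label{thm:diff}
For every probability measure on $\R^d$ and every $t>0$,
\begin{equation}
 \boxed{I(t)I''(t)\geq[I'(t)]^2-\frac{Cd^2}{t^2}\,I(t)^2 .}
 \label{eq:diff}
\end{equation}
Equivalently, $t^{-Cd^2}I(t)$ is log-convex on $(0,\infty)$.
\end{theorem}

\begin{proof}
At $t=1$, combine \eqref{eq:reduce} with \eqref{eq:N} and take $\tau=-I'/I$. The general case follows by scaling.
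\end{proof}

Thus $II''/(I')^2$ can stay a fixed distance below $1$ only while the dimensionless decay rate $t|I'|/I$ stays bounded. In particular, this rate is bounded along every minimizing sequence for $c_*$.

Three questions are left open. The first is the value of $\lim d^{-1}\log C_d$, if the limit exists. By Theorem \ref{thm:lattice}, any upper bound below $4/e^2$ would give an exponentially small upper bound on the density of lattice packings. The second is whether $d^2$ can be replaced by $d$ in \eqref{eq:diff}. The third is the true size of $\Gamma_2$. We have not optimized our constants, and the narrow interval for $c_*$ found in \cite{AH} suggests that $\Gamma_2$ may be close to $1$.

\begin{thebibliography}{99}

\bibitem{AH} F.~Abu-Ajamieh and X.~Huo, \emph{An exact computer-assisted lower bound for Fisher-information convexity along the two-dimensional heat flow}, arXiv:2610.20653.

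\bibitem{AN} S.~Agmon and L.~Nirenberg, \emph{Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space}, Comm. Pure Appl. Math. \textbf{20} (1967) 207--229.

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{ChengGeng} F.~Cheng and Y.~Geng, \emph{Higher order derivatives in Costa's entropy power inequality}, IEEE Trans. Inform. Theory \textbf{61} (2015) 5892--5905.

\bibitem{CS} J.~H.~Conway and N.~J.~A.~Sloane, \emph{Sphere Packings, Lattices and Groups}, 3rd ed., Springer, 1999.

\bibitem{Davies} E.~B.~Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

\bibitem{EK} P.~Erd\H os and T.~K\H ov\'ari, \emph{On the maximum modulus of entire functions}, Acta Math. Acad. Sci. Hungar. \textbf{7} (1956) 305--317.

\bibitem{GuSellke} Y.~Gu and M.~Sellke, \emph{A counterexample to the Gaussian completely monotone conjecture}, arXiv:2605.11656.

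\bibitem{Hsu} E.~P.~Hsu, \emph{Stochastic Analysis on Manifolds}, American Mathematical Society, 2002.

\bibitem{LNW} M.~Ledoux, C.~Nair and Y.~N.~Wang, \emph{Log-convexity of Fisher information along heat flow}, manuscript, 2021.

\bibitem{LiYau} P.~Li and S.-T.~Yau, \emph{On the parabolic kernel of the Schr\"odinger operator}, Acta Math. \textbf{156} (1986) 153--201.

\bibitem{LiuGao} J.~Liu and X.~Gao, \emph{Square root convexity of Fisher information along heat flow in dimension two}, Entropy \textbf{25} (2023) 558.

\bibitem{McKean} H.~P.~McKean, Jr., \emph{Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas}, Arch. Rational Mech. Anal. \textbf{21} (1966) 343--367.

\bibitem{Poltyrev} G.~Poltyrev, \emph{On coding without restrictions for the AWGN channel}, IEEE Trans. Inform. Theory \textbf{40} (1994) 409--417.

\bibitem{Ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

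\bibitem{SSV} R.~L.~Schilling, R.~Song and Z.~Vondra\v cek, \emph{Bernstein Functions: Theory and Applications}, 2nd ed., de Gruyter, 2012.

\bibitem{ZouHex} J.~Zou, L.~Fan, J.~Gao and J.~Wang, \emph{A hexagonal counterexample to log-convexity of Fisher information along the heat flow}, arXiv:2605.18081.

\bibitem{ZouLC} J.~Zou, L.~Fan, J.~Gao and J.~Wang, \emph{An explicit family of log-concave counterexamples to the Gaussian completely monotone conjecture}, arXiv:2608.30275.

\end{thebibliography}

\end{document}
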